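\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vm}{v_{\text{m}}}
\newcommand{\vo}{v_{\text{o}}}

\begin{document}
\title{Critical Spacing for a Multicopter to Reach Its Waypoint among Intercepting Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicopter can stay clear of slower obstacles that are well separated from one another. This paper asks whether it can also arrive when they maneuver to cut it off. The multicopter is velocity controlled and flies in a plane. The obstacles are any finite number of equal discs that keep a given spacing and stay out of a sufficiently large zone around the waypoint. Let $r$ be the conflict distance, $\vm>\vo$ the two speed limits, and $\gamma=(1-\vo^2/\vm^2)^{-1/2}$. The critical spacing for guaranteed arrival is proved to be $(\gamma+\frac12+O(\gamma^{-1/2}))r$ as $\vo\to\vm$, and it is located within $0.8r$ for every speed ratio. Above the upper bound, an explicit controller arrives within a time that does not depend on the number of obstacles. Below the lower bound, two rings of obstacles stop every controller forever. If $\vm\ge\frac43\vo$, every spacing above $2r$ suffices. The best guaranteed cruise speed is also found, asymptotically, for spacings of order $\gamma r$.
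\end{abstract}

\section{Introduction}

\subsection{Background}

A multicopter in non-cooperative traffic has to avoid conflicts and has to arrive. Quan, Fu and Cai \cite{QFC} treat both tasks under the condition that the multicopter is faster than the obstacles. They pass from one obstacle to many by assuming that the obstacles are far enough apart to be met one at a time. Their safety argument allows maneuvers, but their arrival argument needs constant obstacle velocities. Obstacles that try to get between the multicopter and its waypoint are left open in \cite[Remark 6]{QFC}.

For such obstacles, solving one encounter does not solve many. Each obstacle can drive the multicopter back before it is passed, and the next one may already be waiting. Arrival depends on whether the ground won between encounters pays for the ground lost during them. This paper determines how much spacing that takes.

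\subsection{Existing Avoidance Techniques}

\begin{itemize}
\item \textbf{Force Field, Velocity Obstacle and Barrier Methods}
\end{itemize}
The arrival analysis of \cite{QFC} and the velocity obstacle method \cite{FS} rely on constant obstacle velocities. Adversarial barrier functions \cite{SBK} allow maneuvers and are aimed at safety.

\begin{itemize}
\item \textbf{Reactive Navigation with Guaranteed Drift}
\end{itemize}
The closest work is that of Matveev, Hoy and Savkin \cite{MHS}. They attach a pointed ``hat'' to each moving obstacle and give sufficient spacing conditions under which a robot constantly drifts in a desired direction. The hat used below comes from their work. For a disc, a hat along which the drift never reverses has its apex at least $\gamma r$ from the center. Keeping it clear of other obstacles therefore takes a spacing of at least $(\gamma+1)r$. No matching necessary condition appears to have been known.

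\begin{itemize}
\item \textbf{Differential Game Methods}
\end{itemize}
Passing one or two slower pursuers is a classical problem \cite{Isaacs}, \cite{HB}. Chernous'ko \cite{Ch} evades any finite number of slower pursuers, with a clearance that shrinks as their number grows. These games impose no spacing on the pursuers. Two classical tools are used here: the Apollonius circle \cite{Isaacs} and pursuit from surrounding positions \cite{Psh}.

\begin{itemize}
\item \textbf{Methods for Static Obstacle Fields}
\end{itemize}
Fejes T\'oth \cite{FT} bounded the detour needed to cross a packing of discs. As in his problem, the distance between successive centers is used below to pay for each detour. Karaman and Frazzoli \cite{KF} found a critical speed for flight through a random static forest.

\subsection{Proposed Method}

The proposed controller steers relative to the last obstacle met, and it is allowed to lose ground temporarily. One inequality turns the length of its relative path into a bound on its progress over the ground, for all obstacle maneuvers.

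The converse uses two rows of obstacles that take turns. One row drives the multicopter back, while the other slips through its gaps and takes position in front again. The rows remain in a bounded strip, so they can be bent into two finite rings around the waypoint.

\subsection{Contributions}

For equal discs in the plane, with spacing $D>2r$ and a sufficiently large clear zone around the waypoint, the following is proved.

(i) Arrival can be guaranteed, for any number of obstacles, if $D(D-r)\ge\gamma^2r^2$ or if $\vm\ge\frac43\vo$.

(ii) Below an explicit spacing, finitely many obstacles defeat every controller, even one that sees all of them. In particular, no fixed spacing makes $\vm>\vo$ sufficient.

(iii) The two bounds differ by less than $0.8r$, and their difference tends to zero as $\vo\to\vm$. Both equal $(\gamma+\frac12+o(1))r$.

Three extensions follow. They give the limiting law of the guaranteed cruise speed, show that a positive guaranteed cruise speed in three dimensions still needs a spacing of order $\gamma r$, and give the exact setback caused by a rigid formation.

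\section{Problem Formulation}

\subsection{Control Model}

The model of \cite{QFC} is $\dot{\mathbf p}=\bv$, $\dot\bv=-l(\bv-\bv_{\text c})$, with $l>0$ and a measurable command $\|\bv_{\text c}\|\le\vm$. The filtered position $\bx=\mathbf p+\bv/l$ satisfies
\[
\dot\bx=\bv_{\text c}.
\]
The obstacles have filtered positions $\bo_1,\dots,\bo_N$, which move at speed at most $\vo\in(0,\vm)$. From now on, ``position'' means filtered position.

A \emph{conflict} occurs when $\|\bx-\bo_i\|\le r$. Here $r=r_{\text s}+r_{\text o}$ is the sum of the safety radius and the common obstacle radius. Units are chosen so that $\vm=1$ and $r=1$. Write
\[
k=\vo/\vm,\qquad \gamma=(1-k^2)^{-1/2},\qquad h=k\gamma ,
\]
so that $h^2=\gamma^2-1$.

\subsection{Two Types of Areas around an Obstacle}

Let $\bz$ be the position of the multicopter relative to an obstacle. The \emph{conflict area} is the unit disc $\|\bz\|\le1$.

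Fix a unit vector $\be$, the desired direction of travel. Write $z_x=\be\cdot\bz$ and $\bz_\perp=\bz-z_x\be$. For $a\ge1$, the \emph{hat} $\mathcal K_a$ is the convex hull of the unit disc and the point $-a\be$. Its diameter is $a+1$. Its \emph{front} is the part of its boundary where $z_x<0$, and its \emph{rim} is the part where $z_x=0$.

The path along the front from the apex to the rim consists of a tangent segment and an arc. It advances by $a$ and has length $a+E(a)$, where
\begin{equation}
E(a)=\sqrt{a^2-1}+\arcsin(1/a)-a. \label{E}
\end{equation}
The function $E$ decreases from $E(1)=\pi/2-1$ to $0$. In three dimensions the same definitions apply with the unit ball, and the path is taken in a plane containing the axis of the hat.

\subsection{Intercepting Obstacle Avoidance Control Problem}

\textbf{Assumption 1}. There are finitely many obstacles. Their trajectories are $k$-Lipschitz and otherwise arbitrary.

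\textbf{Assumption 2}. There is no conflict at time $0$. For a given $D>2$, $\|\bo_i(t)-\bo_j(t)\|\ge D$ for all $i\ne j$ and all $t$.

\textbf{Assumption 3}. The waypoint $\mathbf p_{\text{wp}}$ is static. For a given $\rho$, $\|\bo_i(t)-\mathbf p_{\text{wp}}\|\ge\rho$ for all $i$ and $t$.

A \emph{controller} assigns a $1$-Lipschitz trajectory $\bx$ to the initial position and the obstacle trajectories. The only restriction is that $\bx$ on $[0,t]$ depends on the obstacles only through their trajectories on $[0,t]$.

\textbf{Intercepting Obstacle Avoidance Control Problem}. Call $D$ \emph{passable} if, for some $\rho$, there is a controller that reaches $\mathbf p_{\text{wp}}$ without conflict whenever \textit{Assumptions 1--3} hold. Find the \emph{critical spacing}
\[
D^*(k)=\inf\{D>2: D\text{ is passable}\}.
\]

\textbf{Remark 1}. \textit{Assumption 2} is Assumption 2$''$ of \cite{QFC}, stated for filtered positions, with $D=2r_{\text a}+2r_{\text o}$ for avoidance radius $r_{\text a}$. Without \textit{Assumption 3}, an obstacle could simply hover on the waypoint. Once $\bx=\mathbf p_{\text{wp}}$, the zero command makes the physical position converge to the waypoint.

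\section{Preliminaries}

\subsection{Flight Relative to a Moving Obstacle}

\textbf{Lemma 1}. Let $\|\bv\|\le k$ and $\|\bt\|=1$. There is a unique $s>0$ for which $\bu=\bv+s\bt$ is a unit vector. It satisfies $1-k\le s\le1+k$ and
\begin{align}
\bt\cdot\bu&\ge\frac s2+\frac1{2\gamma^2s}, \label{along}\\
\be\cdot\bu&\ge\gamma^2s\,(\be\cdot\bt-k). \label{apol}
\end{align}

\textit{Proof}. See \emph{Appendix}. $\square$

Take $\bv$ to be the velocity of an obstacle, and $\bt$ the unit tangent of a prescribed path made of segments and arcs. The command $\bv_{\text c}=\bu$ then makes $\bz$ follow that path. The arclength solves a scalar differential equation that is measurable in time and Lipschitz on each piece, so the motion is well defined and causal. If $\bz$ covers length $L$ and advances by $A$ along $\be$, the time used is at most $L/(1-k)$. By (\ref{apol}), the displacement over the ground satisfies
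\begin{equation}
\be\cdot\Delta\bx\ge\gamma^2(A-kL). \label{ground}
\end{equation}

\subsection{Reacting Obstacles}

An \emph{obstacle rule} assigns obstacle trajectories to each multicopter trajectory from a given initial position. Their restrictions to $[0,t]$ may depend only on $\bx$ on $[0,t]$. The next lemma allows a rule to be played against any controller.

\textbf{Lemma 2}. Let $\lambda<1$, and let a rule always produce traffic satisfying \textit{Assumptions 1--2} (or \textit{1--3}). For every controller there is traffic satisfying the same assumptions with the following property. The resulting trajectory $\bx$ has a conflict whenever it is within $\lambda$ of an obstacle that the rule assigns to $\bx$.

\textit{Proof}. See \emph{Appendix}. $\square$

\section{Obstacle Avoidance Control and Its Limit}

\subsection{Controller Design}

The controller will succeed under the condition
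\begin{equation}
\frac{\vm}{\vo}>1+\frac{E(D-1)}{\sqrt{D^2-1}}. \label{cond}
\end{equation}
Both (\ref{cond}) and $D>2$ are strict inequalities. For the design and analysis of the controller, the unit of length can therefore be enlarged slightly, so that the conflict distance is less than $1$. Touching a hat is then harmless.

Choose $a\in[1,D-1)$. The hats $\bo_i+\mathcal K_a$ are disjoint, since their diameter is less than $D$. The controller keeps a reference, called the \emph{anchor}, which is initially the ground. All motions below are relative to the anchor and use the command of \textit{Lemma 1}.

\begin{itemize}
\item \textbf{Start}. If the multicopter begins in a hat, take that obstacle as the anchor and move radially outward to the boundary of the hat. Go to \emph{Contact}. Otherwise go to \emph{Cruise}.
\item \textbf{Cruise}. Move in the direction $\be$ until the hat of an obstacle other than the anchor is touched. Take that obstacle as the anchor and go to \emph{Contact}.
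\item \textbf{Contact}. If $\bz$ is on the front, follow the front to the rim, choosing any side at the apex. Go to \emph{Cruise}.
\end{itemize}

\textbf{Remark 2}. The command uses the velocity of one obstacle at a time, namely the anchor. It needs neither the number of obstacles nor any prediction of their motion.

\subsection{Convergence Analysis}

\textbf{Lemma 3}. Under \textit{Assumptions 1--2}, in two or three dimensions, the controller is defined for all time and has no conflict. If $q=1+E(a)/\sqrt{D^2-1}<1/k$, then
\begin{equation}
\be\cdot(\bx(t)-\bx(0))\ge ct-C,\qquad t\ge0, \label{drift}
\end{equation}
where $c=(1/q-k)/(1+k)$ and $C\ge0$ depends only on $k,D,a$.

\textit{Proof}. See \emph{Appendix}. $\square$

\textbf{Theorem 1}. Suppose that $D>2$ and (\ref{cond}) holds. There are constants $\rho$ and $T$, depending only on $k$ and $D$, and a controller with the following property. Under \textit{Assumptions 1--3}, it reaches the waypoint without conflict within time
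\[
2T\|\bx(0)-\mathbf p_{\text{wp}}\|+T^2 .
\]

\textit{Proof}. Take $a$ so close to $D-1$ that $q<1/k$, and put $T=(C+1)/c$. Let $d$ be the current distance to the waypoint. If $d\ge T^2$, point $\be$ at the waypoint and run the controller from \emph{Start} for time $T$. The displacement has norm at most $T$, and by (\ref{drift}) its component along $\be$ is at least $1$. The new distance $d'$ therefore satisfies
\[
d'^2\le d^2-2d+T^2\le(d-\tfrac12)^2 .
\]
Repeat this until $d<T^2$, and then fly straight to the waypoint. The last flight has no conflict if $\rho=T^2+2$. Returning to the original units only changes the constants. $\square$

\subsection{Impossibility Analysis}

The conflict distance is again exactly $1$. Define
\begin{equation}
b=\frac{k}{1+k}\max\{0,\,1-3\gamma^{-1/2}\},\qquad H=h+b. \label{H}
\end{equation}
An obstacle directly ahead of the multicopter can move against it by $h$ before being outflanked. The term $b$ is a further gain, made while the side of the outflanked obstacle stops the multicopter from reversing its lateral motion.

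In the $(x,y)$ plane, a \emph{row} is a translate of the set $\{(0,3Hj):j\in\mathbb Z\}$. Write $\bx=(X,Y)$.

\textbf{Lemma 4}. Suppose that $H\ge2$ and $X(0)<-H-1$. Two rows, initially on the lines $x=0$ and $x=-H$, can be moved causally so that:

(i) all their members have speed at most $k$, stay in the strip $-2H\le x\le H$, and keep mutual distances at least $H$;

(ii) $X<0$ as long as no conflict has occurred.

\textit{Proof}. See \emph{Appendix}. $\square$

\textbf{Theorem 2}. Suppose that $2<D<H$. For every $\rho$ there are $R>\rho$ and a finite $N$ with the following property. For every controller and every initial position farther than $R+H+1$ from the waypoint, there are $N$ obstacles satisfying \textit{Assumptions 1--3} such that the multicopter cannot come within distance $R$ of the waypoint without a conflict.

\textit{Proof}. The function $H(k)$ is continuous and increasing. Choose $k'<k$ and $\lambda'<1$ so that $H'=\lambda'H(k')>D$. Apply \textit{Lemma 4} with speed $k'$, scaling lengths and times by $\lambda'$. The rows then have period $3H'$ and spacing at least $H'$, and they act with conflict distance $\lambda'$.

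Put the waypoint at the origin. Take $R$ large, with $2\pi R$ a multiple of $3H'$, and define
\[
\Phi(x,y)=(R-x)\big(\cos(y/R),\sin(y/R)\big).
\]
This maps the rows to two rings with $N=4\pi R/(3H')$ members in total. Write $\bx=\Phi(X,Y)$ with $Y$ continuous. As long as $\|\bx\|\ge R$, one has $\dot X^2+\dot Y^2\le1$, so the lemma applies to $(X,Y)$. It shows that $(X,Y)$ comes within $\lambda'$ of a row member no later than $\|\bx\|$ reaches $R$. The rows stop at the first such approach.

It remains to control the distortion. The ring members have speed at most $k'(1+2H'/R)$, which is at most $k$ for large $R$. Their distance from the origin is at least $R-H'\ge\rho$. Moreover,
\begin{multline*}
\|\Phi(x,y)-\Phi(x',y')\|^2=(x-x')^2\\
+4(R-x)(R-x')\sin^2\frac{y-y'}{2R}.
\end{multline*}
As $R\to\infty$, this tends to $(x-x')^2+(y-y')^2$, uniformly for bounded $x$, $x'$ and $y-y'$. It is also increasing in $|y-y'|$ on $[0,\pi R]$. Hence, for large $R$, ring members stay at least $D$ apart. Also, a point within $\lambda'$ of a row member is mapped within $\lambda=(1+\lambda')/2$ of its image. There is no initial conflict. \textit{Lemma 2} completes the proof. $\square$

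\textbf{Remark 3}. The obstacles use only the past trajectory of the multicopter and do not need to know its controller. Randomizing the controller therefore does not help.

\subsection{The Critical Spacing}

The main result combines the two bounds.

\textbf{Theorem 3}. For every $k\in(0,1)$,
\begin{equation}
\max\{2,H\}\le D^*(k)\le\max\Big\{2,\ \tfrac12+\sqrt{\gamma^2+\tfrac14}\Big\}. \label{main}
\end{equation}
The two sides differ by less than $0.8$, and
\[
D^*(k)=\gamma+\tfrac12+O(\gamma^{-1/2})\qquad\text{as }k\to1 .
\]
If $k\le3/4$, every $D>2$ is passable.

\textit{Proof}. The lower bound is \textit{Theorem 2}. For the upper bound, it suffices to derive (\ref{cond}) from $D>2$ and $D(D-1)\ge\gamma^2$.

Put $a=D-1$. From $E'(a)=\sqrt{1-a^{-2}}-1$ and $E(\infty)=0$, the function $2aE(a)$ is a power series in $a^{-2}$ with nonnegative coefficients. Its constant term is $1$, and its value at $a=1$ is $\pi-2$. Thus $2aE(a)\le1+(\pi-3)/a^2$, and
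\[
(2aE(a))^2<1+\frac1{3a^2}.
\]
Next put $t=1/D$ and $x=1/(aD)\le\gamma^{-2}$. The binomial series gives $1/k-1\ge\frac x2(1+\frac34x+\frac58x^2)$. Using $(1+x)(1-t^2)\ge1$, one obtains
\begin{align*}
4a^2(1/k-1)^2(D^2-1)&\ge\big(1+\tfrac32x+\tfrac{29}{16}x^2\big)(1-t^2)\\
&\ge1+\frac{1-t^2}{a^2}\Big(\frac{1-t}2+\frac{29t^2}{16}\Big).
\end{align*}
Here $1-t^2\ge\frac34$, and the last bracket is at least $\frac12-\frac1{29}$. The right side therefore exceeds $1+1/(3a^2)$, which proves (\ref{cond}).

The gap in (\ref{main}) is at most $\frac12+\sqrt{h^2+5/4}-\max\{2,h\}$ when it is positive. This expression is largest at $h=2$, where it is less than $0.8$. The asymptotic formula follows from (\ref{H}) and $h=\gamma+O(1/\gamma)$. Finally, the right side of (\ref{cond}) is less than $1+(\pi/2-1)/\sqrt3<4/3$ for every $D>2$. $\square$

\subsection{Result Extensions}

Let the \emph{guaranteed cruise speed} $c^*(k,D)$ be the supremum of the real numbers $c$ for which some controller avoids conflict and satisfies (\ref{drift}) under \textit{Assumptions 1--2}, with one constant $C$ for all traffic.

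The upper bounds below use infinite lattices of obstacles, which stop at the first conflict. To test (\ref{drift}) at a time $t$, keep only those that start within $2t+2$ of the multicopter. No other obstacle can cause a conflict by then, so finitely many suffice.

\textbf{(1) Cruise Speed in the Plane}

\textbf{Theorem 4}. If $k\to1$ and $D/\gamma\to\sigma\in(0,\infty)$, then
\[
\gamma\,c^*(k,D)\to
\begin{cases}
1-1/\sigma, & \sigma\le2,\\
\sigma/4, & \sigma\ge2 .
\end{cases}
\]

\textit{Proof}. \textbf{Lower bound.} Enlarge the unit of length by the factor $1+1/\gamma$, which does not change $\sigma$. The \emph{Start} mode affects only $C$. After it, every relative heading is within $\alpha=\arcsin(1/a)$ of $\be$. For any $p\ge1$, (\ref{along}) gives $\bt\cdot\bu\ge p/\gamma-(p^2-1)s/2$. Also $\bt\cdot\bu>0$, so $\be\cdot\bu\ge(\bt\cdot\bu)\cos\alpha-\sin\alpha$. Hence
\begin{equation}
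\be\cdot\bu\ge c_p-\tfrac12(p^2-1)s,\qquad c_p=\frac{p\cos\alpha}\gamma-\frac1a . \label{cp}
\end{equation}
For $\sigma\le2$, take $p=1$ and $a=D-2$. Then $\gamma c_p\to1-1/\sigma$.

For $\sigma>2$, take $1<p<\sigma/2$ and $a=2\gamma/p$, so that $\gamma c_p\to p/2$. Modify the controller by returning the anchor to the ground once $z_x=1$. This is safe, because $z_x$ keeps increasing under the command $\be$. An encounter now has relative length at most $a+2$. By (\ref{cp}), it loses at most $(p-1/p)\gamma+O(1)$ compared with flight at speed $c_p$.

The flight to the next hat lasts at least $(D-a-2)/2$ and has $\bv_{\text c}=\be$. Compared with flight at speed $c_p$, it gains at least $(\sigma/2-1/p-o(1))\gamma$. This exceeds the loss, so $c^*\ge c_p$ for large $\gamma$. Let $p\to\sigma/2$.

\textbf{Upper bound.} Take $\be=(1,0)$ and $\bx(0)=\mathbf0$. Fix $\nu>\frac12$ and $\lambda<1$, and put $\mu=1-\nu/\gamma^2$. For large $\gamma$, one has $\mu\le k$ and $\lambda\mu/(1-\mu)\ge D$. Place a row of period $D$ on each line $x=2+jD$, $j\ge0$. Give all rows the $x$-velocity $-(k^2-\mu^2\dot Y^2)^{1/2}$.

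A round begins with a member of the active row directly ahead of the multicopter. Let $\Delta Y$ be the change of $Y$ since then. The active row is shifted laterally by $\mu\Delta Y$, and the round ends when $|\Delta Y|=\lambda/(1-\mu)$. Until then, the multicopter cannot reach the line of this row without coming within $\lambda$ of a member.

The next row is shifted by $\mu_\pm\Delta Y$, according to the sign of $\Delta Y$. Since $\lambda\mu/(1-\mu)\ge D$, the constants $\mu_\pm\in[0,\mu]$ can be chosen so that one of its members is directly ahead when the round ends. It then becomes active. The other rows do not move laterally.

At most $(1-\mu)t/\lambda$ rounds end by time $t$. As $\dot Y^2\le1-\dot X^2$, it follows that
\[
X(t)+\int_0^t\sqrt{k^2-\mu^2+\mu^2\dot X^2}\,\text{d}\tau\le2+\frac{D(1-\mu)t}\lambda .
\]
Apply \textit{Lemma 2} and Jensen's inequality, and let $t\to\infty$. The function $c+(k^2-\mu^2+\mu^2c^2)^{1/2}$ is increasing in $c$, so its value at $c^*$ is at most $D(1-\mu)/\lambda$. Letting $k\to1$ and then $\lambda\to1$ shows that $\bar c=\limsup\gamma c^*$ satisfies
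\[
\bar c+\sqrt{2\nu-1+\bar c^2}\le\sigma\nu .
\]
Take $\nu=1/\sigma$ if $\sigma<2$, and let $\nu\to\frac12$ otherwise. $\square$

\textbf{(2) Flight without Altitude Hold}

By \textit{Lemma 3}, condition (\ref{cond}) gives $c^*>0$ among balls in three dimensions as well. The extra dimension reduces the required spacing by at most a factor that tends to three.

\textbf{Theorem 5}. In three dimensions, $c^*(k,D)\le0$ whenever $2<D<(h-28)/3$.

\textit{Proof}. Write $\bx=(X,\mathbf Y)$ with $\mathbf Y\in\mathbb R^2$. Use square lattices of spacing $D$, lying in planes perpendicular to $\be$ and $D$ apart. All these layers have $x$-velocity $-k\|\dot{\mathbf Y}\|/\gamma$. Their lateral velocity is $k^2\dot{\mathbf Y}$ unless stated otherwise, and it always has that norm. Their speed is thus $k\|\dot{\mathbf Y}\|\le k$.

Put $\eta=42D/h^2<\frac12$. A round begins with an active layer that lies ahead of the multicopter and has a member within lateral distance $\eta$ of it. First wait until $\mathbf Y$ has traveled a length $(1-2\eta)\gamma^2$. Then start a point $\mathbf Z$ at $\mathbf Y$ and move it with velocity $k^2\dot{\mathbf Y}$.

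Take three points at distance $10D$ from $\mathbf Z$, in directions $120^\circ$ apart. In the $i$th layer beyond the active one, $i=1,2,3$, select a member within lateral distance $D$ of the $i$th point. Let $\mathbf n_i$ be the lateral unit vector from $\mathbf Z$ to this member. Give that layer the lateral velocity
\[
k^2\big(\dot{\mathbf Y}-2\max\{0,\mathbf n_i\cdot\dot{\mathbf Y}\}\,\mathbf n_i\big).
\]
Each selected member then approaches $\mathbf Z$ along a fixed direction. Every vector is within $66^\circ$ of some $\mathbf n_i$. So the sum of the three distances, initially at most $33D$, decreases at a rate of at least $0.8k^2\|\dot{\mathbf Y}\|$. One distance vanishes before $\mathbf Y$ has traveled a further $\eta\gamma^2$. At that time $\|\mathbf Z-\mathbf Y\|\le\eta$, and the corresponding layer starts the next round.

During a round, the lateral distance to the active member is at most $\eta+(1-\eta)=1$. The multicopter therefore cannot reach the active plane without conflict. In a completed round the layers move back by at least $h(1-2\eta)\ge h-28>3D$, while the new active layer is at most $3D$ beyond the old one. Hence $X$ is bounded above.

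The hypothesis is strict, so the construction also works, after scaling, with a conflict distance $\lambda<1$. Apply \textit{Lemma 2}. $\square$

\textbf{(3) Parallel Obstacles with the Same Velocity}

A ``V'' formation can carry a multicopter away, as observed in \cite{QFC}. Suppose that all obstacles share one $k$-Lipschitz displacement $\mathbf d(t)$, with $\mathbf d(0)=\mathbf0$. Here they may overlap and have different radii. Let $\Omega$ be the open conflict-free set at time $0$. For $\bz$ in the component of $\Omega$ containing $\bx(0)$, let $L(\bz)$ be the infimum of the lengths of paths in $\Omega$ from $\bx(0)$ to $\bz$.

\textbf{Theorem 6}. Consider controllers with a positive reaction delay that bring $\bx-\mathbf d$ to $\bz$ without conflict. The supremum of the values of $\be\cdot(\bx-\bx(0))$ that they can guarantee at that moment is
\[
\gamma^2\big[\be\cdot(\bz-\bx(0))-kL(\bz)\big].
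\]

\textit{Proof}. A nearly shortest polygon in $\Omega$ has positive clearance. It can therefore be followed relative to a slightly delayed copy of $\mathbf d$, and (\ref{ground}) gives the lower bound.

Conversely, let the formation answer the command $\bu$ with the velocity $\bv=k^2\bu-\beta\be$, where $\beta\ge0$ is chosen so that $\|\bv\|=k\|\bu\|$. The delay of the controller makes this play well defined. The identity
\[
\|\bv-k^2\bu\|^2-k^2\|\bu-\bv\|^2=(1-k^2)(\|\bv\|^2-k^2\|\bu\|^2)
\]
gives $\beta=k\|\bu-\bv\|$. Hence $\be\cdot\bu=\gamma^2[\be\cdot(\bu-\bv)-k\|\bu-\bv\|]$. Integrating along the path $\bx-\mathbf d$, which stays in $\Omega$, gives the upper bound. $\square$

\section{Numerical Values}

Table \ref{tab} evaluates \textit{Theorems 1--2}, with each entry rounded in the safe direction. The values come from the formulas; no simulations or flight tests are reported.

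\begin{table}[h]
\caption{Bounds on the speed ratio $\vm/\vo$}
\label{tab}
\centering
\begin{tabular}{ccc}
\hline
$D/r$ & Every controller fails below & Arrival is guaranteed above\\
\hline
2.25 & 1.094 & 1.213\\
3 & 1.054 & 1.091\\
5 & 1.0198 & 1.0257\\
10 & 1.0049 & 1.0056\\
\hline
\end{tabular}
\end{table}

The experiments of \cite{QFC} have $r=0.4$\,m and $\vm/\vo=1.2$. For these values, \textit{Theorem 3} shows that a spacing of $0.96$\,m is passable for any number of intercepting obstacles.

\section{Conclusions}

Among separated obstacles, any speed advantage is enough for safety, but arrival needs more. For equal discs in the plane and a sufficiently large clear zone around the waypoint, the critical spacing is $(\gamma+\frac12+o(1))r$ as the speed limits approach each other. A speed ratio of $4/3$ makes every spacing above $2r$ passable. The exact critical spacing at each fixed speed ratio, the smallest clear zone, and the exact constant in three dimensions are not determined here.

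\section{Appendix}

\subsection{Proof of Lemma 1}

The ray $\bv+s\bt$ starts inside the unit ball, so it meets the unit sphere once. The bounds on $s$ follow from the triangle inequality. Expanding $\|\bu-s\bt\|^2\le k^2$ gives (\ref{along}). It follows that
\[
\|\bu-\gamma^2s\bt\|^2\le\gamma^4s^2-\gamma^2s^2=(k\gamma^2s)^2 ,
\]
which implies (\ref{apol}).

\subsection{Proof of Lemma 2}

Let $\Delta=1-\lambda$. At time $t$, place each obstacle where the rule places it at time $\max\{0,t-\Delta\}$. The obstacles on $[0,(j+1)\Delta]$ are then determined by $\bx$ on $[0,j\Delta]$. They in turn determine $\bx$ on $[0,(j+1)\Delta]$, so the play is defined by induction on $j$. The delay preserves the assumptions and displaces each obstacle by at most $k\Delta<1-\lambda$.

\subsection{Proof of Lemma 3}

\textbf{Step 1. Safety.} In \emph{Start}, the distance to the anchor increases. In \emph{Contact}, the multicopter stays on the boundary of the anchor's hat. In both modes it is outside all other hats. A cruise relative to an obstacle begins on the boundary of its hat with $z_x\ge0$, so it never enters that hat. It ends as soon as another hat is touched. Thus there is no conflict.

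Distinct hats are at least $D-a-1$ apart, and relative speeds are less than $2$. The anchor therefore changes only finitely often in bounded time.

\textbf{Step 2. Cost of a contact.} Suppose that a contact begins at $\|\bz_\perp\|=w\in[0,1]$. Let $\theta(y)$ be the angle between the front and $\be$ at lateral distance $y$ from the axis. This angle is nonincreasing in $y$. The length of the path to the rim exceeds its advance by
\begin{equation}
\int_w^1\tan\frac{\theta(y)}2\,\text{d}y\le(1-w)E(a). \label{cost}
\end{equation}
A contact with $z_x\ge0$ has no excess length, and neither does a cruise.

\textbf{Step 3. Distance between anchors.} At a change from one obstacle to another, let $\bz$ and $\bz'$ be the positions relative to the old and the new anchor. Then $z_x\ge0$, $\|\bz_\perp\|\le1$ and $\|\bz-\bz'\|\ge D$. If $z'_x\ge z_x$, then $\|\bz'\|=1$ and
\[
\|\bz-\bz'\|\le\|\bz_\perp-\bz'\|\le2,
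\]
which is impossible. So $z_x>z'_x$, and with $w=\|\bz'_\perp\|$,
\begin{equation}
z_x-z'_x\ge\sqrt{D^2-(1+w)^2}\ge(1-w)\sqrt{D^2-1}. \label{gain}
\end{equation}
The last step holds because the middle term is concave in $w$ and nonnegative at $w=1$.

\textbf{Step 4. Summation.} Let $t_0$ be the first time on the boundary of a hat. Before $t_0$, the multicopter either flies with $\bv_{\text c}=\be$ or spends at most $a/(1-k)$ in \emph{Start}. This affects only $C$.

Let $A$ and $L$ be the total relative advance and length on $[t_0,t]$. Then $A$ equals $z_x(t)-z_x(t_0)$ plus the sum of the jumps in (\ref{gain}). Since $z_x(t)\ge-a$ and $z_x(t_0)\le1$, these jumps sum to at most $A+a+1$. Comparing (\ref{cost}) with (\ref{gain}), and counting the first contact separately, gives
\[
L-A\le E(a)+(q-1)(A+a+1).
\]
Thus $A\ge L/q-C_1$, where $C_1$ depends only on $D$ and $a$. Inequality (\ref{ground}) adds over successive anchors, and $L\ge(1-k)(t-t_0)$. This proves (\ref{drift}) with $c=\gamma^2(1/q-k)(1-k)$.

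\subsection{Proof of Lemma 4}

The rows stop at the first conflict, so assume below that none has occurred. Put $m=H/h$. Let $\bar y=1$ if $b=0$, and $\bar y=2$ otherwise. If $b>0$, then $\gamma>9$, $h>8$ and $b<\frac12$. In both cases
\[
1\le m\le\bar y\le H/2 .
\]
The play is divided into rounds. At the start of a round, translate the $y$ coordinate so that $Y=0$. The required starting situation is that $X<0$, one row has a member $\mathbf A=(0,0)$, and the other has a member at $(-H,y_0)$ with $|y_0|\le\bar y$. The first round starts with $y_0=0$. Within a round, write $\eta=Y/\gamma^2$.

\textbf{Step 1. The rows exchange places.} Put
\[
\mathbf A=(A_x,A_y)=(-h|\eta|,\ h^2\eta).
\]
Its speed is $h\gamma|\dot\eta|=k|\dot Y|\le k$, and $Y-A_y=\eta$. Put the member of the other row at $\mathbf A+\mathbf f(\eta)$. For $\eta\ge0$, the function $\mathbf f$ runs along the polygon with vertices
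\[
(-H,y_0),\quad(-H,-\tfrac H2),\quad(H,-\tfrac{5H}2),\quad(H,m-3H)
\]
and then stays at the last vertex. Its derivative is $(0,-2h^2)$ on the first and third sides, and $(h+h^2)(1,-1)$ on the second. For $\eta\le0$, use the mirror image in the $x$ axis of the same construction, applied to $-y_0$ and $-\eta$.

In every case $\|(-h,h^2)+\mathbf f'\|=h\gamma$ for $\eta>0$, so the second row also has speed at most $k$. The polygon is completed at
\[
\eta=\frac{y_0+H-m}{2h^2}+\frac{2H}{h+h^2}<1 .
\]
Indeed, if $b=0$ this value is at most $\frac1{2h}+\frac2{1+h}\le\frac{11}{12}$. If $b>0$ it is at most $\frac{h+2}{2h^2}+\frac2h<1$.

On the first and third sides, the $x$ coordinates of the rows differ by $H$. The second side lies on the line $x+y=-3H/2$, whose distance from every point $(0,3Hj)$ is at least $3H/(2\sqrt2)>H$. The spacing is therefore respected. By periodicity, whenever $|\eta|\ge1$ the second row has a member
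\[
\mathbf B=\mathbf A+(H,\ m\operatorname{sgn}\eta).
\]

Step 1 lasts until $|\eta|=m$ or $X=A_x$. Before then $X<A_x\le0$. If $|\eta|=m$, then $A_x=-H$, $\mathbf B=(0,Y)$ and $X\le-H$. A new round starts, with the roles of the rows exchanged and $|y_0|=m$.

Otherwise $X=A_x$ at some $\eta_0$ with $|\eta_0|<m$. As there is no conflict, $|\eta_0|>1$. This requires $b>0$, so $\epsilon=3\gamma^{-1/2}<1$. By symmetry assume $1<\eta_0<m$, and write
\[
g=B_y-Y,\qquad w=Y-A_y .
\]
At this moment $g=m-\eta_0$ and $w=\eta_0$.

\textbf{Step 2. Both rows move back.} Let $\dot Y_+$ and $\dot Y_-$ be the positive and negative parts of $\dot Y$. Give both rows the $x$-velocity
\[
-k\sqrt{\dot X^2+\dot Y^2/\gamma^2}.
\]
Give the row of $\mathbf B$ the $y$-velocity $k^2\dot Y$, and the row of $\mathbf A$ the $y$-velocity $k^2\dot Y_+$. Both speeds are at most $k(\dot X^2+\dot Y^2)^{1/2}\le k$. Continue until $A_x=-H$.

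The rows move back by at most $h(m-\eta_0)<b$, at a rate no smaller than $h|\dot\eta|$ or $k|\dot X|$. Hence the total variation of $\eta$ is at most $m-\eta_0$, and that of $X$ is at most $b/k$. Also $g=m-\eta$ and
\begin{equation}
\dot w=\dot Y_+/\gamma^2-\dot Y_- . \label{w}
\end{equation}
Since $b+b/k=1-\epsilon$, throughout this step
\begin{equation}
0\le g\le2(m-1),\quad w\le m,\quad |X-A_x|\le1-\epsilon . \label{step2}
\end{equation}
As long as $|X-A_x|\le1$, the value $w=0$ would be a conflict. So $w$ remains positive.

\textbf{Step 3. The second row lines up.} Keep the rows on the lines $x=-H$ and $x=0$. The row of $\mathbf A$ keeps its lateral rule, so (\ref{w}) still holds. The row of $\mathbf B$ moves with $y$-velocity $-k$ until $g=0$.

Measure time from the start of this step. Let $\tau$ be the smaller of $2$ and the first time at which $|X-A_x|=1$. Suppose that the step has not ended before $\tau$, and put $G=\int_0^\tau(1+\dot Y)\,\text{d}t$. There are two cases.

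\begin{itemize}
\item If $|X-A_x|=1$ at time $\tau$, then $X$ has changed by at least $\epsilon$. Since $\dot X^2\le2(1+\dot Y)$, the Cauchy--Schwarz inequality gives $\epsilon^2\le2\tau G\le4G$.
\item Otherwise $\tau=2$. From $w>0$ and (\ref{w}), $\int_0^2\dot Y_-\,\text{d}t\le m+2/\gamma^2<\frac32$. Hence $G>\frac12$.
\end{itemize}

In both cases $G\ge\epsilon^2/4=9/(4\gamma)$. On the other hand,
\[
2(m-1)+2(1-k)=\frac{2(1-\epsilon+1/\gamma)}{(1+k)\gamma}<\frac2\gamma .
\]
By (\ref{step2}), $g(\tau)=g(0)+(1-k)\tau-G<0$, a contradiction.

The step therefore ends before $\tau$. At that time $\mathbf B=(0,Y)$, $\mathbf A=(-H,Y-w)$ with $0<w<\frac32$, and $X<1-H<0$. This is the starting situation of a new round, with the roles exchanged.

\textbf{Step 4. Conclusion.} In Steps 2 and 3 the $x$ coordinates of the rows differ by $H$, and $X<A_x+1\le1-h<0$. In all steps $-H\le A_x\le0$, and the $x$ coordinates of the rows differ by at most $H$. Thus (i) and (ii) hold throughout every round, including one that never ends. A completed round lasts at least $\gamma^2$, because $|\eta|$ has to reach $1$. The construction is therefore defined for all time.

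\end{document}
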